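\documentclass[technote,12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}

\begin{document}

\title{A Short Primal Proof of Trodden's Theorem on Polytopic Robust
Positively Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear discrete-time system with an additive disturbance
that ranges over a polytope having the origin in its interior. Trodden
showed that, among the polytopes that contain the origin and have
prescribed non-zero normal vectors, the smallest robust positively
invariant one is given by a single linear program, and that the program
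is unbounded if there is no invariant one. A short proof of this theorem
is given. It uses no duality, spectral argument or fixed-point theorem.
The only result quoted is that a feasible linear program with bounded
objective has an optimal solution.
\end{abstract}

\section{Introduction}

This note concerns the linear discrete-time system
\begin{equation}
x^+ = Ax + w,
\label{eq:dyn}
\end{equation}
with state $x\in\mbb{R}^n$ and disturbance $w\in\mbb{W}$, where
$\mbb{W}$ is a polytope having the origin as an interior point. A set
$\mc{R}\subseteq\mbb{R}^n$ is \emph{robust positively invariant} (RPI)
for~\eqref{eq:dyn} when
\begin{equation}
Ax+w\in\mc{R}\quad\text{for all } x\in\mc{R},\ w\in\mbb{W}.
\label{eq:rpi}
\end{equation}

Robust control methods call for RPI sets that are both small and simple
to describe; see~\cite{Blanchini99,HMV24}. Rakovi\'c, Kouvaritakis and
Cannon~\cite{RKC13} limit the complexity by fixing a matrix $P$ of $r$
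normal vectors and considering only the sets $\{x:Px\le q\}$, $q\ge0$.
They showed that, if one of these is RPI, then the smallest such set
solves a fixed-point equation, and they computed it iteratively.
Trodden~\cite[Theorem~4]{Trodden16} then showed that one linear program
(LP) is enough: its optimum is the fixed point if the family has an RPI
member, and it is unbounded otherwise.

The proof in~\cite{Trodden16} takes the existence of the fixed point
from~\cite{RKC13}, proves uniqueness, and describes the fixed point by
non-negative multiplier matrices. It then recovers such matrices from
the dual LP by a case analysis of complementary slackness, and obtains
dual feasibility from Farkas' Lemma and an eigenvalue argument. We know
of no other published proof. Mulagaleti, Bemporad and
Zanon~\cite{MBZ21}, who study uniqueness for degenerate disturbance
sets, quote the result. So does the survey~\cite{HMV24}, which points to
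the role of monotonicity and homogeneity. Rakovi\'c and
Trodden~\cite{RT25}, whose paper we know only from its abstract, treat
existence and uniqueness for linear difference inclusions, where the
resulting optimization problem is non-convex.

The proof given here works with the primal LP alone and has two steps,
each one paragraph long. First, \emph{every RPI set in the family bounds
the LP}, by a scaling argument. Secondly, \emph{every optimal solution
of the LP defines an RPI set}, since a transition that left the set
could be written into the solution and would increase the objective.
The theorem follows, and existence, uniqueness and minimality of the
fixed point are by-products instead of prerequisites. Neither stability
of $A$ nor boundedness of the sets $\{x:Px\le q\}$ is used.

Both steps rest on known ideas. Scaling by an extreme ratio of
coordinates is the classical way to prove uniqueness of a positive fixed
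point~\cite{Kras64,Yates95,Kennan01}, and it serves that purpose
in~\cite[Theorem~3]{Trodden16}. Here it is applied to two opposite
inequalities instead of two fixed points. The second step adapts
Tarski's argument~\cite{Tarski55} that the greatest solution of
$q\le f(q)$ is a fixed point when $f$ is monotone. The closest general
result that we know comes from program analysis, where Gawlitza and
Seidl~\cite{GS12} compute least invariants by maximizing over such
inequalities. Their Lemma~6 gives conditions under which a least fixed
point dominates every solution of $q\le f(q)$. It needs that fixed point
to be available, and its proof passes through order-concavity,
continuity along chains and the iterates of $f$; none of these is needed
below. The contribution of this note is thus the proof, in which two
elementary arguments replace the whole development described above.

Section~\ref{sec:uni} sets out the assumptions and the scaling step.
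Section~\ref{sec:LP} states the LP and proves the theorem.
Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:conc}
concludes.

\emph{Notation:} For vectors, $\le$, $<$ and $\max$ act on each entry.
$P_i$ is row $i$ of $P$, and $\mathbf{1}$ is a vector of ones. The
support function $h(\mc{X},v)\triangleq\sup\{v^\top x:x\in\mc{X}\}$ takes
values in $[-\infty,+\infty]$. A polytope is a bounded polyhedron.

\section{Uniqueness and minimality of the $(P,r)$-mRPI set}
\label{sec:uni}

Fix $A\in\mbb{R}^{n\times n}$ and $P\in\mbb{R}^{r\times n}$, and write
\begin{equation*}
\mbb{W}\triangleq\{w\in\mbb{R}^n:Fw\le g\},\qquad
\mc{R}(q)\triangleq\{x\in\mbb{R}^n:Px\le q\}\quad(q\in\mbb{R}^r).
\end{equation*}
The following is a standing assumption.

\begin{assump}\label{as:W}
$\mbb{W}$ is bounded, the origin is an interior point of $\mbb{W}$, and
no row of $P$ is zero.
\end{assump}

The next condition is the one that the LP decides. It is in force only
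where stated.

\begin{assump}\label{as:P}
$\mc{R}(\bar q)$ is RPI for some $\bar q>0$.
\end{assump}

As in~\cite{RKC13,Trodden16}, define, for $i=1,\dots,r$,
\begin{equation*}
b_i(q)\triangleq h\bigl(\mc{R}(q),P_i^\top\bigr),\quad
c_i(q)\triangleq h\bigl(A\mc{R}(q),P_i^\top\bigr),\quad
d_i\triangleq h\bigl(\mbb{W},P_i^\top\bigr).
\end{equation*}
Assumption~\ref{as:W} gives $0<d_i<\infty$. Let $q\ge0$. Then
$0\in\mc{R}(q)$, so $c(q)\ge0$. Moreover, $c_i(q)+d_i$ is the supremum
of $P_i(Ax+w)$ over $x\in\mc{R}(q)$ and $w\in\mbb{W}$. Directly
from~\eqref{eq:rpi}, therefore,
\begin{equation}
\mc{R}(q)\text{ is RPI}\iff c(q)+d\le b(q)\le q
\qquad(q\ge0).
\label{eq:super}
\end{equation}

\begin{defin}
A \emph{fixed point} is a vector $q^*\ge0$ with
$c(q^*)+d=b(q^*)=q^*$. Following~\cite{Trodden16}, $\mc{R}(q^*)$ is then
called the $(P,r)$-minimal RPI set, or \emph{$(P,r)$-mRPI set}.
\end{defin}

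The first of the two steps is a comparison principle.

\begin{lem}[Comparison]\label{lem:comp}
Let Assumption~\ref{as:W} hold, and let $\mc{R}(p)$ be RPI with
$p\ge0$. If $q\in\mbb{R}^r$ satisfies $q\le c(q)+d$, then $q\le p$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:super}, $p\ge c(p)+d>0$. Choose $i$ to maximize
$\lambda=q_i/p_i$, and suppose that $\lambda>1$. From $q\le\lambda p$ we
get $\mc{R}(q)\subseteq\lambda\mc{R}(p)$, and so
$c_i(q)\le\lambda c_i(p)\le\lambda(p_i-d_i)$. Hence
\begin{equation*}
\lambda p_i=q_i\le c_i(q)+d_i\le\lambda p_i-(\lambda-1)d_i<\lambda p_i,
\end{equation*}
which is impossible. Thus $\lambda\le1$, that is, $q\le p$.
\end{IEEEproof}

\begin{cor}\label{cor:uni}
Under Assumption~\ref{as:W}, there is at most one fixed point $q^*$. If
it exists, then $\mc{R}(q^*)$ is RPI and is contained in every RPI set
$\mc{R}(p)$ with $p\ge0$.
\end{cor}
\begin{IEEEproof}
The set $\mc{R}(q^*)$ is RPI by~\eqref{eq:super}, and $q^*\le p$ by
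Lemma~\ref{lem:comp}. In particular, each of two fixed points is at most
the other.
\end{IEEEproof}

Existence of the fixed point will come from the LP itself.

\section{Obtaining the $(P,r)$-mRPI set from the LP}
\label{sec:LP}

The LP of~\cite{Trodden16} has one \emph{block} of variables
$(\gamma_i,\delta_i,\xi^i,\omega^i)\in
\mbb{R}\times\mbb{R}\times\mbb{R}^n\times\mbb{R}^n$ for each row of $P$.
(The scalars $\gamma_i$ and $\delta_i$ are called $c_i$ and $d_i$
there.) It reads
\begin{equation*}
\mbb{P}\colon\quad\text{maximize}\quad\sum_{i=1}^r(\gamma_i+\delta_i)
\end{equation*}
under the constraints, for $i=1,\dots,r$,
\begin{subequations}
\begin{align}
\gamma_i&\le P_iA\xi^i,\\
P\xi^i&\le\gamma+\delta,\label{eq:couple}\\
\delta_i&\le P_i\omega^i,\\
F\omega^i&\le g.
\end{align}
\end{subequations}
Call $q=\gamma+\delta$ the \emph{offset} of a point, so that the
objective is $\mathbf{1}^\top q$. The zero point is feasible, because
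$0\in\mbb{W}$. At any feasible point, $\xi^i\in\mc{R}(q)$ and
$\omega^i\in\mbb{W}$, so that
\begin{equation}
\gamma\le c(q),\qquad\delta\le d,\qquad q\le c(q)+d.
\label{eq:sub}
\end{equation}

The blocks interact only through~\eqref{eq:couple}, and raising the
offset relaxes that constraint. This gives the second step.

\begin{prop}[Exchange]\label{prop:ex}
Let Assumption~\ref{as:W} hold, and let $q$ be the offset of an optimal
solution of $\mbb{P}$. Then $q\ge0$ and $\mc{R}(q)$ is RPI.
\end{prop}
\begin{IEEEproof}
Let $(x,w)$ be either $(0,0)$ or any pair in $\mc{R}(q)\times\mbb{W}$,
and put
\begin{equation*}
q'=\max\{q,\ P(Ax+w)\}.
\end{equation*}
In both cases $Px\le q'$ and $Fw\le g$. For each $i$ with $q'_i>q_i$,
replace block $i$ by $(P_iAx,\,P_iw,\,x,\,w)$. The new point has offset
$q'$. It satisfies~\eqref{eq:couple}, since $P\xi^i\le q\le q'$ in the
retained blocks and $Px\le q'$ in the new ones, and every block
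satisfies its other three constraints. As $q'\ge q$, optimality forces
$q'=q$, that is, $P(Ax+w)\le q$. The pair $(0,0)$ gives $q\ge0$, and the
other pairs give invariance.
\end{IEEEproof}

We use one textbook fact~\cite[Corollary~2.3]{BT97}: \emph{a linear
function that is bounded above on a non-empty polyhedron attains its
maximum there.} The main result now follows.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:W} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:P} holds, then there is exactly one
fixed point $q^*$, and $q^*>0$. Problem $\mbb{P}$ has an optimal
solution, and every optimal solution satisfies $\gamma=c(q^*)$,
$\delta=d$ and $\gamma+\delta=q^*$. The set $\mc{R}(q^*)$ is the
smallest, by inclusion, of the RPI sets $\mc{R}(p)$ with $p\ge0$.
\item[(ii)] If Assumption~\ref{as:P} fails, then $\mbb{P}$ is unbounded
above.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
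Suppose first that $\mbb{P}$ is bounded above. Being feasible, it has an
optimal solution. Take any one, with offset $q$. By
Proposition~\ref{prop:ex}, $q\ge0$ and $\mc{R}(q)$ is RPI, so
\eqref{eq:sub} and~\eqref{eq:super} give
\begin{equation*}
q=\gamma+\delta\le c(q)+d\le b(q)\le q.
\end{equation*}
Equality holds throughout. Hence $q$ is a fixed point, $\gamma=c(q)$,
$\delta=d$ and $q\ge d>0$. In particular, Assumption~\ref{as:P} holds
with $\bar q=q$, which proves~(ii).

Now let Assumption~\ref{as:P} hold. By~\eqref{eq:sub} and
Lemma~\ref{lem:comp}, every feasible point has offset at most $\bar q$.
So $\mbb{P}$ is bounded above, and the previous paragraph applies.
Together with Corollary~\ref{cor:uni}, this proves~(i).
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~4]{Trodden16}, whose
Assumption~4 is our Assumption~\ref{as:P}. That paper assumes in
addition that $A$ is Schur stable, that $P$ has rank $n$, and that the
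RPI set is a polytope with the origin in its interior. These hypotheses
were not used. If $\mc{R}(\bar q)$ is a polytope, then so is its subset
$\mc{R}(q^*)$, and the origin is interior to it because $q^*>0$.
\end{remark}

\begin{remark}
Zero rows of $P$ are excluded in~\cite{Trodden16} too, where $d>0$ is
used throughout. Nothing is lost by this. A zero row forces
$\gamma_i=\delta_i=0$ in $\mbb{P}$ and $q_i^*=0$ at a fixed point, and
it does not restrict $\mc{R}(q)$ for $q\ge0$, so it may be deleted.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{The two outcomes of the LP}

Let $a\ge0$ and $\epsilon>0$, and take
\begin{equation*}
A=a\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad
P=F=\begin{bmatrix}I\\-I\end{bmatrix},\qquad g=\epsilon\mathbf{1}.
\end{equation*}
For $t\ge0$, the set $\mc{R}(t\mathbf{1})$ is the square
$\|x\|_\infty\le t$, and we have $b(t\mathbf{1})=t\mathbf{1}$,
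$c(t\mathbf{1})=2at\mathbf{1}$ and $d=\epsilon\mathbf{1}$. If $a<1/2$,
then $q^*=\epsilon(1-2a)^{-1}\mathbf{1}$ is a fixed point, so it is the
offset that $\mbb{P}$ returns.

If $a\ge1/2$, let $\xi^i$ be a corner of the square with
$P_iA\xi^i=2at$. The blocks $(t,0,\xi^i,0)$ form a feasible point of
value $4t$, so $\mbb{P}$ is unbounded. No box $\mc{R}(q)$ with $q>0$ is
then RPI, even though $A$ is Schur stable for $a<1/\sqrt2$.

Finally, take $a=1/2$ and allow $\epsilon=0$. Every square
$\mc{R}(t\mathbf{1})$ is now RPI, but the same points are feasible and
$\mbb{P}$ is still unbounded. Thus the interior condition in
Assumption~\ref{as:W} cannot be weakened to $0\in\mbb{W}$.

\subsection{Multiplier matrices do not identify the fixed point}

Avoiding multipliers also bypasses two steps that need repair in the
arXiv text of~\cite{Trodden16}. Its Proposition~1 asserts that $q$ is
the fixed point whenever
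\begin{equation}
HP=PA,\qquad MF=P,\qquad Hq+Mg=q
\label{eq:mult}
\end{equation}
for some non-negative matrices $H$ and $M$. The proof of its Theorem~4
asserts that the eigenvalues of such an $H$ are eigenvalues of $A$. Take
$n=1$, $A=0$, $P=F=[1,\,-1]^\top$ and $g=\mathbf{1}$, so that
$q^*=\mathbf{1}$. Then~\eqref{eq:mult} holds with
$H=\frac14\mathbf{1}\mathbf{1}^\top$, $M=I$ and $q=2q^*$, and $H$ has
the eigenvalue $1/2$. Both assertions therefore fail as stated. As
Theorem~\ref{thm:main} shows, the conclusion drawn from them is correct.

\section{Conclusions}
\label{sec:conc}

For a disturbance polytope with the origin in its interior, Trodden's
theorem reduces to two facts about the primal LP: an RPI set
$\mc{R}(p)$, $p\ge0$, bounds every feasible offset, and an optimal
offset defines such a set. The same two facts show that the
$(P,r)$-mRPI set exists, is unique and is minimal whenever the family
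has an RPI member.

\end{document}
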